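# OPTIMAL TRANSITION PROFILES FOR NEAR-CLIFFORD VARIATIONAL CIRCUITS WITH PAULI-SPARSE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small-angle initialization is a standard response to barren plateaus, yet little is known about how the gradients at one initialization width constrain those at another. We study this question for circuits of Clifford gates and independently parameterized Pauli rotations on $N$ qubits. The input is the all-zero state, the observable is normalized and has polynomially many Pauli terms, and the parameters are uniform on a cube centered at a Clifford point. At any depth, and up to logarithmic terms, widening the cube by a factor $\lambda$ multiplies the logarithm of the inverse gradient second moment by at most $O(\lambda^4)$. Narrowing the cube multiplies it by at most $O(\lambda^2)$. Both exponents are optimal, and they characterize the stretched-exponential transition profiles of polynomial-size families. In this model, an exponential barren plateau on the full landscape therefore persists at every constant width. Inverse-polynomial gradients can be recovered only at widths $O(N^{-1/4}\sqrt{\log N})$, and the exponent $1/4$ is optimal.

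## 1 INTRODUCTION

A variational quantum algorithm can start training only if its gradients are large enough to measure. For many ansätze they are exponentially small when the angles are drawn from their full range (McClean et al., 2018). A common remedy is to draw the angles from a small patch around a Clifford circuit. Polynomial lower bounds are known for sufficiently narrow patches, either for particular architectures (Zhang et al., 2022; Wang et al., 2023) or around points with non-negligible slope or curvature (Mhiri et al., 2025; Meyer et al., 2026).

Much less is known between these narrow patches and the full landscape. Meyer et al. (2026) reported numerical evidence for a transition zone in which gradients decay polynomially while their classical surrogate becomes inefficient. Anonymous (2026) then built, for each rational $0<r<1/2$, a family with $D$ parameters whose patch of width $D^{-r}$ has inverse-polynomial gradients and contains a $\mathsf{BQP}$-hard point. Worst-case hardness is now known for every rational $r<1$ (Senge, 2026).

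Anonymous (2026, Theorem 4.3) also computed the *transition profile* of that family. At a larger width $D^{-r'}$, the gradient second moment is $\exp(-\Theta(D^{2(r-r')}\log D))$. We ask which other profiles can occur. Can the transition be steeper, or even a sharp threshold? Can gradients vanish and then return as the patch grows?

A related question comes from Mhiri et al. (2025), whose numerics suggest that a barren plateau on the full landscape persists on every patch of constant width. They prove this when the number of parameters is linear in the number of qubits and the width exceeds a certain fraction of the full range. They leave deeper circuits and narrower patches open.

The difficulty is that cubes of widths $\sigma<\tau$ differ in volume by the factor $(\tau/\sigma)^D$. A comparison of densities loses this factor. General bounds in terms of a divergence between two initializations (Nishiyama & Hasegawa, 2026) likewise face two nearly singular distributions.

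**Our contributions.** We work in the circuit model of Meyer et al. and Anonymous, with polynomially many Pauli terms in the observable and with patches centered at Clifford points.

- We compare any two widths with no dependence on $D$. Up to logarithmic terms, the logarithm of the inverse gradient second moment grows at most like the fourth power of the width ratio under widening, and like its square under narrowing.
- We show that both exponents are attained and that they are the only constraints on the stretched-exponential profiles of polynomial-size families. Every admissible profile that is piecewise linear with rational vertices also coexists with a $\mathsf{BQP}$-hard point.
- We prove the statement suggested by Mhiri et al. in this model, for any number of parameters and every constant width. Superpolynomial suppression persists down to width $N^{-1/4}$ up to a logarithmic factor, and this exponent is optimal.

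The starting point is the known description of second moments by Pauli paths or Markov chains (Napp, 2022; Nemkov et al., 2023; Letcher et al., 2023; Lerch et al., 2024). The new step is a potential that compares two such chains. It can increase at no more than $N$ gates, however deep the circuit is.

**Disclaimer.** Our statements concern second moments at initialization. They do not address the later course of an optimizer, and the extremal circuits are not proposed as practical ansätze.

## 2 NOTATIONS

For a Hermitian Pauli string $G$, let $R_G(\theta)=e^{-\mathrm i\theta G/2}$. Following Anonymous (2026), a *Pauli-rotated Clifford (PRC) circuit* $U(\boldsymbol\theta)$ on $N$ qubits consists of fixed Clifford gates and $D$ Pauli rotations, each with its own parameter. We allow multi-qubit generators, since they are Clifford conjugates of one-qubit generators. A *PRC cost* is
$$C(\boldsymbol\theta)=\langle0|U(\boldsymbol\theta)^\dagger HU(\boldsymbol\theta)|0\rangle,$$
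where $H$ is a real combination of $m$ Pauli strings and $\|H\|\le1$.

For $0<\sigma\le\pi$, the symbols $\mathbb E_\sigma$ and $\mathrm{Var}_\sigma$ refer to the uniform distribution on $[-\sigma,\sigma]^D$. Width $\pi$ is the full landscape. A center in $(\frac\pi2\mathbb Z)^D$ can be absorbed into the Clifford gates, so our bounds hold around every such center.

A *diagnostic* $\Gamma(\sigma)$ is any one of
$$\mathrm{Var}_\sigma C,\qquad \mathbb E_\sigma(\partial_jC)^2,\qquad \mathrm{Var}_\sigma(\partial_jC),\qquad D^{-1}\,\mathbb E_\sigma\|\nabla C\|_2^2 .$$
Each is at most one. By analyticity, a diagnostic that vanishes at one width vanishes at all widths, and we exclude this case. The *flatness* is
$$L(\sigma)=\ln\frac{em^2}{\Gamma(\sigma)}\ge1 .$$

Finally, let $p(\sigma)=\mathbb E_\sigma\sin^2\theta_1=\frac12-\frac{\sin2\sigma}{4\sigma}$. Then
$$\sigma^2/20\le p(\sigma)\le\min\{\sigma^2/3,\ 3/4\}. \tag{1}$$
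Indeed, $p\le\sigma^2/3$ always. For $\sigma\le\pi/2$ we have $4\sigma^2/(3\pi^2)\le p\le1/2$, and otherwise $1/2\le p\le1/2+1/(2\pi)$.

## 3 REDUCTION TO A WALK ON PAULI STRINGS

### 3.1 A SINGLE PAULI STRING

Move all Clifford gates to the end of the circuit and absorb them into $H$. This preserves $m$ and $\|H\|$, and it leaves $U=R_{G_D}(\theta_D)\cdots R_{G_1}(\theta_1)$. Write $a_P=\langle0|U^\dagger PU|0\rangle$.

Identify Pauli strings, up to phase, with vectors in $\mathbb F_2^{2N}$. Let $[x,y]\in\{0,1\}$ be the symplectic form, which equals one for anticommuting strings. Let $g_j$ be the vector of $G_j$, and let $\mathcal Z$ be the subspace of strings over $\{I,Z\}$. Define the involutions
$$\iota_j(x)=x+[x,g_j]\,g_j .$$
For a *jump probability* $p$, set
$$w_0=\mathbf 1_{\mathcal Z},\qquad w_j(x)=(1-p)\,w_{j-1}(x)+p\,w_{j-1}(\iota_jx),\qquad u_P(p)=w_D(P). \tag{2}$$
Thus $u_P(p)$ is the probability that a walk started at $P$ ends in $\mathcal Z$, when it applies each of $\iota_D,\dots,\iota_1$ independently with probability $p$.

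**Observation 3.1** (Pauli-path expansion)**.** *For every Pauli string $P$, we have $\mathbb E_\sigma a_P^2=u_P(p(\sigma))$. If $P\notin\mathcal Z$, then $\mathbb E_\sigma a_P=0$.*

*Proof.* This is standard. Appendix B.1 derives it in the form needed later. □

### 3.2 SUMS OF PAULI STRINGS

On a small patch, different Pauli terms can be strongly correlated and can nearly cancel. The next statement limits this cancellation.

**Proposition 3.2.** *For each diagnostic $\Gamma$ there are functions $u_i$ of the form (2), on at most $N+1$ qubits, and weights $b_i\ge0$ with $\sum_ib_i\le m$, such that for all $\sigma\in(0,\pi]$,*
$$\Lambda(\sigma)\sum_ib_i\,u_i(p(\sigma))\ \le\ \Gamma(\sigma)\ \le\ m\sum_ib_i\,u_i(p(\sigma)).$$
*Here $\ln(1/\Lambda(\sigma))=O(\ln(2m)\ln(8m/\sigma))$, with an absolute implied constant.*

*Proof.* See Appendix B.2. □

## 4 GRADIENT SCALING ACROSS WIDTHS

### 4.1 A TWO-POINT INEQUALITY

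As in proofs of hypercontractivity (Bonami, 1970), the analytic input is an inequality on two points. Let
$$K_\rho=\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix}.$$

**Lemma 4.1.** *Let $c\ge1$, $\eta=2^{-11}/c$ and $M\ge2$. Let $\rho,\rho'\in(0,3/4]$ satisfy $1/c\le\rho'/\rho\le c$. For all $x\in[0,\infty)^2$ and $y\in(0,\infty)^2$,*
$$\sum_{i=1}^2\frac{(K_\rho x)_i^M}{(K_{\rho'}y)_i^{\eta}}\ \le\ \sum_{i=1}^2\frac{x_i^M}{y_i^{\eta}} .$$

*Proof.* See Appendix B.3. □

The numerator and denominator evolve under different matrices, yet the inequality holds with constant one. It can therefore be applied at arbitrarily many gates.

### 4.2 COMPARISON OF TWO WALKS

**Theorem 4.2.** *Let $1\le a\le c$, and let $p,p'\in(0,3/4]$ satisfy $p/c\le p'\le ap$. For every PRC circuit on $N$ qubits, every Pauli string $P$ and every $k>0$,*
$$u_P(p')\ \ge\ \big(e^{-k}u_P(p)\big)^{\alpha},\qquad \alpha=2^{13}\,ac\,\ln(e+4N/k).$$

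*Proof.* See Appendix B.4. □

The factor $c$ comes from Lemma 4.1 and appears in both directions. The factor $a$ comes from gates that destroy a remaining stabilizer of the input state, and it is large only under widening. This asymmetry produces two different exponents.

### 4.3 COMPARISON OF TWO WIDTHS

Let $\Psi(x)=x\ln(e+N/x)$. This function is increasing on $(0,\infty)$.

**Theorem 4.3** (Width comparison)**.** *There is an absolute constant $A$ with the following property. For every PRC cost, every diagnostic and all $0<\sigma\le\tau\le\pi$, with $\lambda=\tau/\sigma$,*
$$L(\tau)\le A\Big[\lambda^4\,\Psi(L(\sigma))+\ln(2m)\ln(8m/\tau)\Big], \tag{3}$$
$$L(\sigma)\le A\Big[\lambda^2\,\Psi(L(\tau))+\ln(2m)\ln(8m/\sigma)\Big]. \tag{4}$$

*Proof.* See Appendix B.5. □

**Corollary 4.4** (Persistence of barren plateaus)**.** *Consider a family of PRC costs with $m\le\mathrm{poly}(N)$ and any number of parameters.*

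1. *If $\Gamma=e^{-\Omega(N)}$ at one fixed width in $(0,\pi]$, then $\Gamma=e^{-\Omega(N)}$ at every fixed width in $(0,\pi]$.*
2. *If $\Gamma(\pi)=e^{-\Omega(N)}$, then, uniformly in $\sigma\in(0,\pi]$,*
$$\Gamma(\sigma)\le em^2\exp\!\Big(-\Omega\Big(\frac{N\sigma^4}{\ln(8/\sigma)}\Big)\Big).$$
*In particular, $\Gamma(\sigma)\ge1/\mathrm{poly}(N)$ requires $\sigma=O(N^{-1/4}\sqrt{\log N})$.*

*Proof.* See Appendix B.6. □

**Remark.** Suppose that $N,m\le\mathrm{poly}(D)$ and $\Gamma(D^{-r})\ge1/\mathrm{poly}(D)$. For fixed $0\le r'<r$, inequality (3) gives
$$\Gamma(D^{-r'})\ge\exp\big(-O(D^{4(r-r')}\log^2D)\big).$$
The exponent $2(r-r')$ of Anonymous (2026) can therefore be at most doubled. The first construction below doubles it for $r=1/4$.

## 5 CONSTRUCTION OF THE EXTREMAL FAMILIES

We turn second moments of costs into second moments of gradients with a readout qubit, as in Anonymous (2026). Given a cost $f$, add a qubit rotated by $R_Y(\phi)$ and multiply the observable by $X$ on that qubit. The new cost is $C=f\sin\phi$, and
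$$\mathbb E_\sigma(\partial_\phi C)^2=(1-p(\sigma))\,\mathbb E_\sigma f^2=\Theta(\mathbb E_\sigma f^2). \tag{5}$$

### 5.1 THE STEEP BLOCK

Prepare a probe qubit $0$ in $|+\rangle$ and take $n$ spectators in $|0\rangle$. Apply $R_{X_i}(\alpha_i)$ to each spectator $i$. Then apply $R_{Z_0Z_i}(\beta_i)$ for every $i$, and measure $X_0$.

**Proposition 5.1.** *With $p=p(\sigma)$, the cost $f$ of the steep block satisfies*
$$\mathbb E_\sigma f^2=\tfrac12\big[(1-p^2)^n+(1-p)^{2n}\big].$$
*Hence $n\sigma^4/400\le\ln(1/\mathbb E_\sigma f^2)\le n\sigma^4+\ln2$.*

*Proof.* See Appendix B.7. □

With a readout, this circuit has $N=n+2$ and $D=2n+1$. Its gradient second moment is $e^{-\Theta(N)}$ on the full landscape and $\Theta(1)$ at width $N^{-1/4}$. So the exponent $4$ in (3) and the exponent $1/4$ in Corollary 4.4 are optimal.

### 5.2 THE DIFFUSIVE BLOCK

Let $\ell\ge2$ be even and let $\tau\in(0,1]$. On $\ell/2$ qubits, take the Jordan–Wigner strings
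$$\gamma_{2i-2}=Z_1\cdots Z_{i-1}X_i,\qquad \gamma_{2i-1}=Z_1\cdots Z_{i-1}Y_i\quad(1\le i\le\ell/2),\qquad \gamma_\ell=Z_1\cdots Z_{\ell/2}.$$
They anticommute pairwise, and only $\gamma_\ell$ lies in $\mathcal Z$.

One *round* applies the rotations generated by $\mathrm i\gamma_{e-1}\gamma_e$, first for all odd and then for all even $e\in\{1,\dots,\ell\}$. Apply $K$ rounds with independent parameters, where $K$ is any integer with
$$1000\le\frac{K\tau^2}{\ell^2\ln\ell}\le2000 ,$$
and measure $\gamma_0$.

**Proposition 5.2.** *The cost $f$ of the diffusive block has mean zero at every width. Let $\sigma\in(0,\pi]$ and $\lambda=\max\{1,\tau/\sigma\}$. If $\lambda^2\le\ell$, then*
$$\Omega(\lambda^2/\ln\ell)\ \le\ \ln(1/\mathbb E_\sigma f^2)\ \le\ O(\lambda^2\ln^2\ell),$$
*with absolute implied constants.*

*Proof.* See Appendix B.8. □

This block has an inverse-polynomial second moment on wide patches and becomes flat on narrow ones. Taking $\lambda^2=\ell$ and $\tau=1$ shows that the exponent $2$ in (4) is optimal.

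### 5.3 PRESCRIBED PROFILES WITH A HARD POINT

**Definition 5.3.** A *polynomial family* is a sequence of PRC costs $C_n$ with $N,D,m\le\mathrm{poly}(n)$, each with a chosen diagnostic. For $b>0$, it has *profile* $\kappa:[0,b]\to[0,\infty)$ if its flatness satisfies
$$L_n(n^{-r})=n^{\kappa(r)+o(1)}\qquad\text{for every } r\in[0,b].$$

Inverse-polynomial gradients give $\kappa(r)=0$, and positive values describe stretched-exponential suppression. For $r>0$, the family of Anonymous (2026) with design exponent $r_0$ has $\kappa(r)=\max\{0,2(r_0-r)\}$, with $n=D$.

**Theorem 5.4.** *A function $\kappa:[0,b]\to[0,\infty)$ is the profile of a polynomial family if and only if*
$$-4\ \le\ \frac{\kappa(r')-\kappa(r)}{r'-r}\ \le\ 2\qquad\text{for all }0\le r<r'\le b. \tag{6}$$
*Every such $\kappa$ is realized by both the second moment and the variance of one gradient component, with $m=O(\log n)$.*

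*If $\kappa$ is also piecewise linear with rational vertices, then the family can be built in polynomial time from any Clifford+$T$ circuit $Q$ of description length at most $n$, together with a point $\boldsymbol\theta^\star\in[-n^{-b},n^{-b}]^D$. Estimating $C(\boldsymbol\theta^\star)$ to additive error $1/100$ for all $Q$ is $\mathsf{BQP}$-hard.*

*Proof.* See Appendix B.9. □

In particular, flat and non-flat ranges of widths can alternate any fixed number of times.

### 5.4 THE ROLE OF THE HYPOTHESES

**Proposition 5.5.**

1. *There is a polynomial family with $\Gamma(n^{-1/2})\ge1/\mathrm{poly}(n)$ and $\Gamma(2n^{-1/2})=\exp(-\Theta(\log^2n))$.*
2. *If one fixed multi-qubit non-Clifford gate is allowed, there are costs with $m=2$, $\Gamma(1)=\Omega(1)$ and $\Gamma(\pi)=e^{-\Omega(N)}$.*

*Proof.* See Appendix B.10. □

By the first part, the quasi-polynomial bound that (3) gives for a doubled width is optimal for polynomial families. By the second, Corollary 4.4 does not extend to arbitrary fixed gates.

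## 6 MAIN RESULT

**Theorem 6.1.** *Consider PRC costs with all-zero input, $\|H\|\le1$ and $m$ Pauli terms, initialized uniformly on cubes centered at a Clifford point. Let $\Gamma$ be a nonzero diagnostic and $L$ its flatness.*

1. *Inequalities (3) and (4) hold for every number of parameters. Neither exponent, $4$ or $2$, can be lowered.*
2. *The profiles of polynomial families are exactly the nonnegative functions whose difference quotients lie in $[-4,2]$.*
3. *Each such profile that is piecewise linear with rational vertices occurs together with a $\mathsf{BQP}$-hard point in the narrowest patch.*
4. *Suppose that $m\le\mathrm{poly}(N)$ and $\Gamma(\pi)=e^{-\Omega(N)}$. Then $\Gamma=e^{-\Omega(N)}$ at every constant width, and $\Gamma\ge1/\mathrm{poly}(N)$ is possible only at widths $O(N^{-1/4}\sqrt{\log N})$. One such family has a constant gradient second moment at width $N^{-1/4}$.*

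*Proof.* Item 1 follows from Theorem 4.3 and Propositions 5.1 and 5.2. Items 2 and 3 are Theorem 5.4. Item 4 follows from Corollary 4.4 and Proposition 5.1. □

## 7 LIMITATIONS

The comparison requires independent parameters, a stabilizer input and a Clifford center. It says nothing about warm starts at general points, which are also part of the question of Mhiri et al. (2025).

We have not determined whether the factor $\ln(e+4N/k)$ in Theorem 4.2 is necessary. Proposition 5.5 uses cancellation among polynomially many Pauli terms. For a single Pauli string, an inverse-polynomial second moment might always survive a constant rescaling of the width. We prove only a quasi-polynomial bound in that case.

Profiles are measured against a size parameter $n$ with $D\le\mathrm{poly}(n)$. Condition (6) remains necessary when $n=D$, but we do not claim that it is then sufficient.

The hardness statement is worst-case. It reuses the gate-splitting construction of Anonymous (2026) on a separate register.

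## 8 CONCLUSION

For PRC costs with polynomially many Pauli terms, the gradient statistics on one Clifford-centered patch constrain those on all patches with the same center, at any depth. Up to logarithmic terms, flatness can grow like the fourth power of the width ratio under widening and like its square under narrowing. Every profile within these limits occurs. As a result, shrinking the patch cannot remove an exponential barren plateau until the width falls to about $N^{-1/4}$. A natural next step is to decide whether the logarithmic loss can be removed for a single Pauli observable.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

No numerical evidence is used. Appendix B contains the proofs.

## A SYMBOLS

| Symbol | Meaning |
|---|---|
| $N,\ D,\ m$ | Numbers of qubits, parameters and Pauli terms |
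| $\sigma,\ \tau,\ \lambda$ | Two widths and their ratio |
| $\Gamma,\ L$ | Diagnostic and flatness $\ln(em^2/\Gamma)$ |
| $p(\sigma)$ | Jump probability $\mathbb E_\sigma\sin^2\theta_1$ |
| $a_P,\ u_P$ | Expectation of the string $P$ and its second moment |
| $\mathcal Z,\ g_j,\ \iota_j$ | Diagonal strings, the $j$-th generator and its involution |
| $\Psi(x)$ | $x\ln(e+N/x)$ |
| $\kappa$ | Transition profile |

## B ADDITIONAL STATEMENTS AND PROOFS

### B.1 PROOF OF OBSERVATION 3.1

If $P$ commutes with $G$, then $R_G(\theta)^\dagger PR_G(\theta)=P$. Otherwise it equals $\cos\theta\,P+\sin\theta\,(\mathrm iGP)$, and $\mathrm iGP$ is a signed Pauli string.

Apply this rule for $j=D,\dots,1$, and let $T$ be the set of gates at which the sine term is chosen. Define
$$F(P,T)=\Big\{j:\ \Big[P+\sum_{i\in T,\ i>j}g_i,\ g_j\Big]=1\Big\}.$$
Then
$$a_P=\sum_{T}\varepsilon(P,T)\prod_{j\in T}\sin\theta_j\prod_{j\in F(P,T)\setminus T}\cos\theta_j . \tag{7}$$
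The coefficient $\varepsilon(P,T)\in\{0,\pm1\}$ is nonzero exactly when $T\subseteq F(P,T)$ and $P+\sum_{j\in T}g_j\in\mathcal Z$.

The term indexed by $T$ is odd in $\theta_j$ for $j\in T$ and even in all other angles. Terms with different $T$ are therefore orthogonal, and only $T=\emptyset$ contributes to the mean. This proves the second claim and gives
$$\mathbb E_\sigma a_P^2=\sum_T\varepsilon(P,T)^2\,p^{|T|}(1-p)^{|F(P,T)\setminus T|}.$$
The right side sums the probabilities of the trajectories of the walk that end in $\mathcal Z$. □

### B.2 PROOF OF PROPOSITION 3.2

The next lemma uses the halving argument of Wigderson & Yehudayoff (2012). See Lovett & Zhang (2015) for related inequalities.

**Lemma B.1.** *Let $X_j$ be independent real random variables with $\mathbb EX_j^2=1$ and $\mathrm{Var}X_j\ge v>0$. Let $f$ be a real multilinear polynomial in the $X_j$ with at most $s$ monomials. Then each coefficient of $f$ has absolute value at most $B(s)\|f\|_2$, where $B(s)=(s/\sqrt v)^{\log_2s}$.*

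*Proof.* Every monomial has norm one, which settles the case $s=1$. Let $s\ge2$ and argue by induction.

For each $j$, write $f=f_0+X_jf_1$ with $f_0,f_1$ free of $X_j$. Then
$$\|f\|_2^2\ge\|f_0\|_2^2+\|f_1\|_2^2-2|\mathbb EX_j|\,\|f_0\|_2\|f_1\|_2\ge v\max\{\|f_0\|_2^2,\|f_1\|_2^2\}.$$
One of the two parts has at most $s/2$ monomials. Fix such a part and call it the minority part at $j$. By induction, its coefficients are at most $B(s/2)v^{-1/2}\|f\|_2$ in absolute value.

Two distinct monomials differ at some $j$, and one of them lies in the minority part there. So the bound covers all coefficients except possibly one. By the triangle inequality, that coefficient is at most
$$\|f\|_2+(s-1)B(s/2)v^{-1/2}\|f\|_2\le sv^{-1/2}B(s/2)\|f\|_2\le B(s)\|f\|_2 .\qquad\square$$

*Proof of Proposition 3.2.*

**Second moment of a cost.** Discard the terms with $a_P\equiv0$, and merge terms whose functions $a_P$ agree up to sign. This gives $C=\sum_ih_ia_{P_i}$, independently of $\sigma$.

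The squares of the original Pauli coefficients sum to $2^{-N}\mathrm{tr}H^2\le1$. By Cauchy–Schwarz, $\sum_ih_i^2\le m$ and
$$\mathbb E_\sigma C^2\le m\sum_ih_i^2\,u_{P_i}(p).$$

For the lower bound, fix $T$. We claim that the sets $F(P_i,T)$ with $\varepsilon(P_i,T)\ne0$ are distinct. Suppose that two of them coincide, for strings $P$ and $P'$. Then $P+P'$ commutes with every $g_j$ and lies in $\mathcal Z$. The corresponding diagonal string commutes with $U$ and fixes $|0\rangle$. Hence $a_{P'}$ is a phase times $a_P$. Both functions are real and nonzero, so $a_{P'}=\pm a_P$, and these terms were already merged.

Apply Lemma B.1 for each $T$, with $X_j=\cos\theta_j/\sqrt{1-p}$ for $j\notin T$. The function $\mathrm{Var}_\sigma(\cos\theta_1)/\sigma^4$ is continuous and positive on $(0,\pi]$, and it tends to $1/45$ at zero. So we may take $v=v_0\sigma^4$ for an absolute constant $v_0>0$. Put
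$$\Lambda=\frac1{(m+1)B(m+1)^2},$$
which has the stated size. By (7) and orthogonality in $T$,
$$\mathbb E_\sigma C^2=\sum_Tp^{|T|}\,\mathbb E_\sigma\Big(\sum_ih_i\,\varepsilon(P_i,T)\prod_{j\in F(P_i,T)\setminus T}\cos\theta_j\Big)^2\ \ge\ \Lambda\sum_ih_i^2\,u_{P_i}(p). \tag{8}$$
This argument allows $m+1$ terms and arbitrary real coefficients.

**Variance of a cost.** Keep the weights $b_i=h_i^2$ only for the nonconstant $a_{P_i}$. The upper bound follows because a variance is at most the second moment about any constant. For the lower bound, apply (8) to $C-\mathbb E_\sigma C$. This function consists of the nonconstant terms and a multiple of $a_I=1$.

**Derivatives.** By the parameter-shift rule,
$$\partial_jC=\tfrac12\big[C(\boldsymbol\theta+\tfrac\pi2e_j)-C(\boldsymbol\theta-\tfrac\pi2e_j)\big].$$
Add an ancilla in $|+\rangle$. Just before gate $j$, insert the Clifford gate $R_{G_j}(\pi/2)$ and a $G_j$ gate controlled by the ancilla. Since $R_{G_j}(-\pi)=\mathrm iG_j$, the two ancilla values implement the two shifts up to phase.

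Thus $\partial_jC$ is the PRC cost of $H\otimes Z$ on $N+1$ qubits, and the preceding cases apply to it. Averaging over $j$ handles $D^{-1}\mathbb E_\sigma\|\nabla C\|_2^2$. □

### B.3 PROOF OF LEMMA 4.1

By convexity, $(K_\rho x)_i^{M/2}\le(K_\rho x^{M/2})_i$, where powers of vectors are taken entrywise. It therefore suffices to treat $M=2$.

In that case the lemma says that $\mathrm{diag}(K_{\rho'}y)^{-\eta/2}\,K_\rho\,\mathrm{diag}(y)^{\eta/2}$ is a contraction. Equivalently,
$$\Delta:=\mathrm{diag}\big((K_{\rho'}y)^\eta\big)-K_\rho\,\mathrm{diag}(y^\eta)\,K_\rho\succeq0 .$$
By scaling and symmetry, take $y=(1,t)$ with $0<t\le1$. Define
$$\delta=1-t,\qquad h=\rho'\delta,\qquad z=t+h,\qquad g=1-t^\eta,$$
$$\mu=1-(1-h)^\eta,\qquad \nu=z^\eta-t^\eta,\qquad S=\rho(1-\rho)(1+t^\eta)\ge\rho/4 .$$
Since $K_{\rho'}y=(1-h,z)$, direct multiplication gives
$$\Delta=\begin{pmatrix}S+\rho g-\mu&-S\\-S&S+\nu-\rho g\end{pmatrix},\qquad \det\Delta=S(\nu-\mu)-(\rho g-\mu)(\rho g-\nu).$$

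We first bound $\nu-\mu$. Write
$$\mu=\eta\int_0^h(1-h+s)^{\eta-1}ds,\qquad \nu=\eta\int_0^h(t+s)^{\eta-1}ds .$$
Since $t\le1-h$, the ratio $(t+s)/(1-h+s)$ is nondecreasing, so it is at most $z$ on $[0,h]$. Hence $\mu\le z^{1-\eta}\nu\le\sqrt z\,\nu$. Also $1-\sqrt z\ge(1-z)/2=(1-\rho')\delta/2\ge\delta/8$. Therefore $\nu\ge\mu$, the trace of $\Delta$ is positive, and
$$S(\nu-\mu)\ge\rho\nu\delta/32 .$$
It remains to prove
$$(\rho g-\mu)(\rho g-\nu)\le\rho\nu\delta/32 . \tag{9}$$

*Case $\mu\le\rho g\le\nu$.* The left side of (9) is nonpositive.

*Case $\rho g<\mu$.* The left side is at most $\mu\nu$. Since $1-h\ge1/4$, we have $\mu\le4\eta h\le4\eta c\rho\delta\le\rho\delta/32$.

*Case $\rho g>\nu$.* The left side is at most $\rho^2g^2$. From
$$g=(1-z^\eta)+\nu\le\eta\ln(1/z)+\tfrac34g$$
we obtain $g\le4\eta\ln(1/z)$.

Next, $\nu\ge\eta hz^{\eta-1}\ge\eta\rho'\delta z^{-1/2}$. Since $\delta\ge1-z\ge1-\sqrt z$,
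$$\delta z^{-1/4}\ge z^{-1/4}-z^{1/4}\ge\tfrac12\ln(1/z).$$
Using $\rho'\ge\rho/c=2^{11}\eta\rho$, we conclude that
$$\frac{\rho\nu\delta}{32}\ge\frac{\eta\rho\rho'}{128}\ln^2(1/z)\ge16\eta^2\rho^2\ln^2(1/z)\ge\rho^2g^2 .\qquad\square$$

### B.4 PROOF OF THEOREM 4.2

**Step 1: thinning.** Set
$$q=\min\{1,2\max(p,p')\},\qquad \rho=p/q,\qquad \rho'=p'/q .$$
The larger of $\rho$ and $\rho'$ lies in $[1/2,3/4]$. Consequently $\rho\ge1/(2a)$, $\rho'\ge1/(2c)$ and $1/c\le\rho'/\rho\le c$.

Keep each gate independently with probability $q$, and replace $g_j$ by $0$ for every other gate. For the thinned sequence, let $w_j$ and $w'_j$ solve (2) with jump probabilities $\rho$ and $\rho'$. Since $q\rho=p$ and $q\rho'=p'$, averaging over the thinning gives
$$\mathbb E\,w_D(P)=u_P(p),\qquad \mathbb E\,w'_D(P)=u_P(p'). \tag{10}$$
In Steps 2 and 3 the thinned sequence is fixed.

**Step 2: the potential.** Let
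$$\mathcal S_j=\{z\in\mathcal Z:\ [z,g_i]=0\text{ for all }i\le j\}.$$
These are the input stabilizers that commute with the first $j$ generators. The functions $w_j$ and $w'_j$ have three properties:

- they have the same support;
- this support lies in the symplectic complement $\mathcal S_j^\perp$;
- both are invariant under translation by $\mathcal S_j$.

For $j=0$ these hold because $\mathcal Z^\perp=\mathcal Z$. They pass from $j-1$ to $j$ because $\rho,\rho'\in(0,1)$, because $\mathcal S_j^\perp$ contains $g_j$ and $\mathcal S_{j-1}^\perp$, and because $\iota_j(x+z)=\iota_j(x)+z$ for $z\in\mathcal S_j$.

Put $\eta=2^{-11}/c$ and $M=4a\ln(e+4N/k)$. Define
$$\Phi_j=\frac1{|\mathcal S_j|}\sum_{x}\frac{w_j(x)^M}{w'_j(x)^{\eta}},$$
where the sum runs over the common support. Then $\Phi_0=1$.

**Step 3: one gate.** Suppose first that $\mathcal S_j=\mathcal S_{j-1}$. Terms at fixed points of $\iota_j$ do not change. On each orbit $\{x,x+g_j\}$ of size two, apply Lemma 4.1. If only one point of the orbit lies in the old support, apply the lemma with $x_2=0$ and let $y_2\to0$. This gives $\Phi_j\le\Phi_{j-1}$.

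Suppose instead that $\mathcal S_j\ne\mathcal S_{j-1}$. Then $|\mathcal S_j|=|\mathcal S_{j-1}|/2$, and some $z\in\mathcal S_{j-1}$ has $[z,g_j]=1$. Translation by $z$ preserves $w_{j-1}$ and $w'_{j-1}$, and it exchanges the points fixed by $\iota_j$ with the points moved by $\iota_j$. Each of these two sets therefore carries half of the old sum.

If a moved point $x$ lies in the old support, then $[x+g_j,z]=1$, so $x+g_j$ lies outside it. The pair of values $(w,w')$ at $x$ is thus replaced by $((1-\rho)w,(1-\rho')w')$ at $x$ and $(\rho w,\rho'w')$ at $x+g_j$. The factor one half cancels against the halving of $|\mathcal S_j|$, and we obtain
$$\Phi_j=\Phi_{j-1}\left(1+\frac{(1-\rho)^M}{(1-\rho')^{\eta}}+\frac{\rho^M}{\rho'^{\,\eta}}\right)\le\Phi_{j-1}\big(1+4e^{-M/(4a)}\big).$$
The inequality uses $\max\{\rho,1-\rho\}\le1-1/(4a)$, $\min\{\rho',1-\rho'\}\ge1/(4c)$ and $(4c)^\eta\le2$.

**Step 4: conclusion.** The second case occurs at most $N$ times, since $\dim\mathcal S_0=N$. Hence
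$$\Phi_D\le\exp\big(4Ne^{-M/(4a)}\big)\le e^k .$$
If $P$ lies in the support, its coset $P+\mathcal S_D$ contributes $|\mathcal S_D|$ equal terms. Therefore $w_D(P)^M\le e^kw'_D(P)^\eta$, and this also holds outside the support.

Since $\alpha=M/\eta$ and $M\ge1$, it follows that $w'_D(P)\ge(e^{-k}w_D(P))^\alpha$. Average over the thinning, and use (10) and Jensen's inequality. □

### B.5 PROOF OF THEOREM 4.3

By (1), the ratio $p(\tau)/p(\sigma)$ lies in $[1/7,\,7\lambda^2]$. So Theorem 4.2 applies from $\sigma$ to $\tau$ with $a=c=7\lambda^2$. It applies from $\tau$ to $\sigma$ with $a=7$ and $c=7\lambda^2$.

In either direction, call the starting width $s$ and the other width $s'$. With the weights of Proposition 3.2, let
$$\bar u(s)=\frac1m\sum_ib_i\,u_i(p(s)).$$
Take $k=L(s)$. The upper bound in that proposition gives $\bar u(s)\ge\Gamma(s)/m^2\ge e^{-k}$.

Apply Theorem 4.2 to each $u_i$, with $N+1$ in place of $N$. The weights $b_i/m$ sum to at most one, so Jensen's inequality gives
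$$\bar u(s')\ge\big(e^{-k}\bar u(s)\big)^\alpha\ge e^{-2\alpha k},\qquad \alpha=O\big(ac\ln(e+N/k)\big).$$
The lower bound in Proposition 3.2 now yields
$$L(s')\le2\alpha k+\ln\frac{em}{\Lambda(s')}=O\big(ac\,\Psi(L(s))+\ln(2m)\ln(8m/s')\big).$$
Finally, $ac=49\lambda^4$ in the first direction and $ac=49\lambda^2$ in the second. □

### B.6 PROOF OF COROLLARY 4.4

We first note that for $x>0$ and $0<y\le1$,
$$x\ln(e+1/x)\ge y\quad\Longrightarrow\quad x\ge\frac{y}{\ln(e+4/y^2)} . \tag{11}$$
This is clear if $x\ge1$. Otherwise $y\le x\ln(e+1/x)\le2\sqrt x$, so $1/x\le4/y^2$, and (11) follows.

Suppose that $L=\Omega(N)$ at a fixed width, and let $\sigma$ be another width. Use whichever of (3) and (4) has the fixed width on its left side. Its additive term is $O(\log^2N)=o(N)$. Put $x=L(\sigma)/N$.

If $\sigma$ is fixed, we get $x\ln(e+1/x)=\Omega(1)$, and (11) proves item 1.

If the first width is $\pi$, then (3) gives $x\ln(e+1/x)=\Omega(\sigma^4)$ uniformly in $\sigma$. By (11), $L(\sigma)=\Omega(N\sigma^4/\ln(8/\sigma))$, which is the bound in item 2. If moreover $L(\sigma)=O(\log N)$ and $\sigma\ge N^{-1/4}$, this forces $N\sigma^4=O(\log^2N)$. □

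### B.7 PROOF OF PROPOSITION 5.1

The spectator operators $Z_i$ commute with the coupling gates and with the observable. We may therefore measure them after the first layer. The outcomes $z_i=\pm1$ are independent, with means $\cos\alpha_i$. Given these outcomes, the probe has $\langle X_0\rangle=\cos\sum_i\beta_iz_i$. Hence
$$f=\mathrm{Re}\,W,\qquad W=\prod_{i=1}^n(\cos\beta_i+\mathrm i\sin\beta_i\cos\alpha_i).$$
The factors of $W$ are independent. Each has mean squared modulus $(1-p)+p(1-p)=1-p^2$ and mean square $(1-p)-p(1-p)=(1-p)^2$. The formula now follows from $f^2=\frac12(|W|^2+\mathrm{Re}\,W^2)$.

Since $(1-p)^2\le1-p^2$, the second moment lies between $\frac12(1-p^2)^n$ and $(1-p^2)^n$. For $p\le3/4$ we have $p^2\le-\ln(1-p^2)\le2p^2$, and (1) gives the stated bounds. □

### B.8 PROOF OF PROPOSITION 5.2

The mean is zero by Observation 3.1, since $\gamma_0\notin\mathcal Z$.

The involution of $\mathrm i\gamma_{e-1}\gamma_e$ exchanges $\gamma_{e-1}$ and $\gamma_e$ and fixes every other $\gamma_i$. The walk therefore stays on the path $\{0,\dots,\ell\}$, and
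$$u:=\mathbb E_\sigma f^2=\langle\ell|(Q_2Q_1)^K|0\rangle .$$
Here $Q_1$ and $Q_2$ act as $K_p$ on the even and odd edges, respectively, with $p=p(\sigma)$. They act as the identity on unmatched vertices.

**Wide patches.** Let $v$ have coordinate sum zero, and put $v'=Q_1v$ and $v''=Q_2v'$. On an edge with difference $d$, the matrix $K_p$ lowers the squared norm by $2p(1-p)d^2$ and does not increase $|d|$. Thus
$$\|v\|_2^2-\|v''\|_2^2\ge\frac p2\sum_{e=1}^{\ell}(v'_e-v'_{e-1})^2\ge\frac p{4\ell^2}\|v'\|_2^2\ge\frac p{4\ell^2}\|v''\|_2^2 .$$
The middle step uses $\max_i|v'_i|\le\sum_e|v'_e-v'_{e-1}|$ and Cauchy–Schwarz. Iterating over the $K$ rounds gives
$$\Big|u-\frac1{\ell+1}\Big|\le\Big(1+\frac p{4\ell^2}\Big)^{-K/2}\le\exp\Big(-\frac{Kp}{16\ell^2}\Big).$$
For $\sigma\ge\tau$ we have $Kp\ge50\ell^2\ln\ell$. The right side is then at most $\ell^{-3}\le1/(2(\ell+1))$, so
$$\frac1{3\ell}\le u\le\frac12 .$$
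This proves the proposition when $\lambda=1$.

**Narrow patches, lower bound on $u$.** Let $\sigma=\tau/\lambda$. Apply Theorem 4.2 from $\tau$ to $\sigma$, with $a=7$, $c=7\lambda^2$ and $k=1$. The bound just proved gives $\ln(1/u)=O(\lambda^2\ln^2\ell)$.

**Narrow patches, upper bound on $u$.** We use the exponential weights of Davies (1987). For $0\le s\le1$, let $E=\mathrm{diag}(e^{si})_{i=0}^{\ell}$. Each nontrivial block of $EQ_1E^{-1}$ or $EQ_2E^{-1}$ equals
$$\begin{pmatrix}1-p&-p\sinh s\\ p\sinh s&1-p\end{pmatrix}+p\cosh s\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Since $p\le3/4$, its norm is at most
$$\sqrt{(1-p)^2+p^2\sinh^2s}+p\cosh s\le1+\tfrac32p\sinh^2s+p(\cosh s-1)\le1+3ps^2 .$$
Therefore $u\le\exp(-s\ell+6Kps^2)$.

By (1) and the choice of $K$, we have $6Kp\le4000\,\ell^2\ln\ell/\lambda^2$. Take $s=\lambda^2/(8000\,\ell\ln\ell)$, which is at most one because $\lambda^2\le\ell$. Then $6Kps^2\le s\ell/2$, and so
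$$\ln(1/u)\ge\frac{\lambda^2}{16000\ln\ell}.\qquad\square$$

### B.9 PROOF OF THEOREM 5.4

**Necessity.** Let $r<r'$, and apply Theorem 4.3 with $\tau=n^{-r}$ and $\sigma=n^{-r'}$. In a polynomial family, $\Psi(L)=O(L\log n)$ and the additive terms are $O(\log^2n)$. Since $L\ge1$, taking logarithms gives
$$\kappa(r)\le\kappa(r')+4(r'-r),\qquad \kappa(r')\le\kappa(r)+2(r'-r).$$
These two inequalities are (6).

**Sufficiency.** Let $J=\lceil\log_2n\rceil$ and $r_i=ib/J$ for $0\le i\le J$. For each $i$, place the following blocks on disjoint registers:

- one steep block with $\Theta(n^{\kappa(r_i)+4r_i})$ spectators;
- $\Theta(n^{\kappa(r_i)})$ diffusive blocks, at least one, with $\tau=n^{-r_i}$ and $\ell=2\lceil n^{2b}\rceil$.

Let $f_i$ be the product of their costs. It is the expectation of a single Pauli string, and it has mean zero.

Second moments multiply over independent blocks. By Propositions 5.1 and 5.2, uniformly in $i$ and $r\in[0,b]$,
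$$\ln\frac1{\mathbb E_{n^{-r}}f_i^2}=n^{V_i(r)+o(1)},\qquad V_i(r)=\kappa(r_i)+\max\{4(r_i-r),\,2(r-r_i)\}.$$
Condition (6) gives $V_i(r)\ge\kappa(r)$ for every $i$. For the grid point nearest to $r$, it also gives $V_i(r)\le\kappa(r)+8b/J$. Hence $\min_iV_i(r)\to\kappa(r)$.

Put the $f_i$ on disjoint registers, add a readout qubit, and set
$$C=\frac{\sin\phi}{2(J+1)}\sum_{i=0}^Jf_i .$$
The observable has $J+1$ Pauli terms and norm at most $1/2$, and the circuit has polynomial size. The $f_i$ are independent with mean zero, so
$$\mathrm{Var}_\sigma(\partial_\phi C)=\mathbb E_\sigma(\partial_\phi C)^2=\frac{1-p(\sigma)}{4(J+1)^2}\sum_i\mathbb E_\sigma f_i^2 .$$
The sum is within a factor $J+1$ of its largest term. Therefore $L(n^{-r})=n^{\kappa(r)+o(1)}$.

**The hard point.** We use the gate splitting of Anonymous (2026). On a new register, replace each $T$ or $T^\dagger$ gate of $Q$ by $K_0=\lceil n^b\rceil$ independently parameterized $Z$ rotations. Add the term $-Z_o/2$ to the observable, where $o$ is the output qubit of $Q$. The norm remains at most one and $\partial_\phi C$ is unchanged, so the profile is unchanged.

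At $\boldsymbol\theta^\star$, set the new angles to $\pi/(4K_0)$ in the blocks for $T$ and to $-\pi/(4K_0)$ in the blocks for $T^\dagger$. Set all other angles to zero. This point has a finite symbolic description and lies in $[-n^{-b},n^{-b}]^D$. The new register implements $Q$ up to a global phase, so
$$C(\boldsymbol\theta^\star)=\Pr[Q\text{ outputs }1]-\tfrac12 .$$
An estimate within $1/100$ decides whether this probability is at least $2/3$ or at most $1/3$. That promise problem is $\mathsf{BQP}$-complete (Aharonov et al., 2017).

The block sizes need only be computed up to constant factors. If $\kappa$ is piecewise linear with rational vertices, this takes polynomial time, and so does the whole reduction. □

### B.10 PROOF OF PROPOSITION 5.5

In both parts we attach a readout qubit and use (5).

**Part 1.** Take $s=\lceil\log_2n\rceil$ blocks of $n$ qubits, and apply one $X$ rotation to each qubit. Let $Z^{(i)}$ be the product of $Z$ over block $i$. Its expectation $x_i$ is the product of the $n$ cosines in that block.

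Put $\sigma=n^{-1/2}$, $\tau=2\sigma$ and $\bar x=\mathbb E_\tau x_i$. The observable $\prod_{i=1}^s(Z^{(i)}-\bar x)/2$ has norm at most one and $2^s\le2n$ Pauli terms. Its cost is $f=\prod_i(x_i-\bar x)/2$.

As $n\to\infty$, we have $\bar x\to e^{-2/3}$ and $\mathbb E_\sigma x_i\to e^{-1/6}$. Thus
$$\mathbb E_\sigma f^2\ge(\mathbb E_\sigma f)^2=2^{-O(s)}=n^{-O(1)}.$$
For independent variables bounded by one, the variance of the product is at most the sum of the variances. So $\mathrm{Var}_\tau x_i=O(n\tau^4)=O(1/n)$, and $\mathbb E_\tau f^2=n^{-\Omega(\log n)}$. The matching lower bound follows from (3).

**Part 2.** Apply one $X$ rotation to each of $n$ qubits. Follow this by the fixed permutation gate that flips an ancilla when the Hamming weight exceeds $n/4$. Measure $(I+Z)/2$ on the ancilla. The cost $f\in[0,1]$ is the probability that the weight is at most $n/4$.

After averaging over the angles, the bits are independent. At width $1$, each bit equals one with probability at most $1/12$. Markov's inequality gives $\mathbb E_1f\ge2/3$, so $\mathbb E_1f^2\ge4/9$. At width $\pi$, the bits are uniform, and Hoeffding's inequality gives $\mathbb E_\pi f^2\le\mathbb E_\pi f\le e^{-n/8}$. □
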